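# Calibrated Priors for Partially Identified Effects in Multi-Treatment Causal Inference with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal effects are only partially identified, credible intervals depend on the prior even with infinite data, and they can all be wrong at once. We show that a suitable prior prevents this. For $J$ effects with any known compact identification region, there is a prior whose equal-tailed $1-\alpha$ intervals miss fewer than $\alpha J$ of the effects, wherever the truth lies in the region. We determine exactly which combinations of levels one prior can guarantee on every such region. To hold at all levels at once, the bound must be multiplied by $1+\frac12+\dots+\frac1J$. In the Gaussian factor model with $m\ge2$ confounders, the best multiplier valid for all lists of contrasts is the strict kissing number of $\mathbb R^{m-1}$, and an explicit prior attains it. For that model with a linear outcome, $k$ treatments and a sample size exceeding a fixed multiple of $k$, we give a finite-sample version that only requires $m<k$. When $m\le k-2$, its interval lengths are optimal for most treatments, up to factors that depend only on the error levels.

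## 1 Introduction

Studies with many simultaneous treatments usually report an interval for each of them. With unobserved confounding, the data can only confine the vector of effects to a region. A Bayesian analysis distributes mass over this region according to the prior, so it is natural to ask how many of the reported conclusions could be artifacts of that choice.

Zheng, D'Amour and Franks (2021a), henceforth ZDF, study this problem when the treatments follow a factor model with $m$ confounders. They show that a uniform prior on the direction of confounding concentrates every bias near zero when $m$ is large. They therefore advise using the worst-case direction for each contrast separately. This recovers the sharp bounds, but it gives up a single posterior, and the bounds are often too wide to use. They leave robustness to $m$ open.

In this paper we ask whether one prior can be trusted for a whole list of effects. We require that its $1-\alpha$ credible intervals contain a fraction $1-\alpha$ of the effects at *every* point of the identification region. This protects the list as a whole, and makes no promise about any one named effect. In exchange, the intervals can be much shorter than the sharp bounds, because one confounding mechanism usually cannot be the worst case for all contrasts.

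**Related Work.** For a single partially identified parameter, credible intervals from standard priors undercover (Moon and Schorfheide, 2012; Gustafson, 2012). The robust Bayesian remedy uses a class of priors and recovers the whole identified set (Giacomini and Kitagawa, 2021). Coverage averaged across estimands goes back to Wahba (1983) and was developed for normal means by Armstrong et al. (2022). Fogarty and Small (2016) exploit the fact that one confounder must account for several outcomes at once.

Our existence argument uses a known fixed-point mechanism. Müller and Norets (2016) and Duanmu et al. (2023) use it to turn a credible set into a confidence set at one level. It also has a counterpart in social choice: if effects are read as voters and parameter values as candidates, our priors are relatives of stable lotteries (Cheng et al., 2020; Charikar et al., 2024, Lemma 1; Cai et al., 2026). Ebadian et al. (2022) find a logarithmic order for a related fairness criterion. Further technical debts are noted where they arise.

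**Contributions.** We give 1) a necessary and sufficient condition for a set of coverage guarantees to be attainable by one prior on every compact region, 2) the exact worst-case cost of calibration at all levels in the factor model with $m\ge2$ confounders, with an explicit optimal prior, and 3) upper and lower bounds on interval length in that model, including finite samples with a linear outcome and unknown $m$. To our knowledge these characterizations are new.

## 2 Problem Setting

### 2.1 The Factor Model and the Joint Identification Region

Following ZDF, let the treatments $T\in\mathbb R^k$, confounders $U\in\mathbb R^m$ and outcome $Y$ satisfy

$$U\sim N_m(0,I),\qquad T=BU+\epsilon_t,\qquad Y=g(T)+\gamma'U+\epsilon_y. \tag{1}$$

The errors are centered Gaussian, independent of each other and of $U$, with $\operatorname{Cov}(\epsilon_t)=\sigma^2_{t|u}I\succ0$. The matrix $B$ has rank $m<k$. Write

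$$\Omega=\operatorname{Cov}(T)^{-1},\qquad \lambda=\sigma_{t|u}^{-2},\qquad \Sigma_{u|t}=(I+\lambda B'B)^{-1},\qquad \sigma^2_{y|t}=\operatorname{Var}(Y\mid T)>0 .$$

We assume $R^2_{Y\sim U|T}=\gamma'\Sigma_{u|t}\gamma/\sigma^2_{y|t}\le\rho^2$ for a chosen $\rho\in(0,1]$. Taking $\rho=1$ imposes no restriction.

Fix $J$ contrasts with treatment differences $\Delta t_j$, causal effects $\tau_j$ and naive effects $\check\tau_j$. The bias is $\check\tau_j-\tau_j=\gamma'B'\Omega\Delta t_j$. Set

$$r=\rho\sigma_{y|t},\qquad \delta=\Sigma_{u|t}^{1/2}\gamma/r,\qquad \ell_j=\Sigma_{u|t}^{-1/2}B'\Omega\Delta t_j,$$

and let $L$ have rows $\ell_j'$. The observed distribution determines $\check\tau$, $r$ and $LL'$, and says nothing about $\delta$ beyond $\|\delta\|\le1$ (Zheng, D'Amour and Franks, 2021b). The joint identification region is the ellipsoid

$$K=\{\check\tau-rL\delta:\ \|\delta\|\le1\}. \tag{2}$$

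The sharp bounds for $\tau_j$ have length $2r\|\ell_j\|$. Until Section 4 we drop identified contrasts, so that $u_j=\ell_j/\|\ell_j\|$ is defined. Since $B$ has rank $m$, any unit vectors $u_j$ arise from suitable contrasts.

For the unit contrasts $\Delta t_j=e_j$, $j\le k$, we have

$$\Gamma:=LL'=\Omega BB'(I+\lambda BB')\Omega=\lambda I-\Omega,\qquad \lambda=\lambda_{\max}(\Omega). \tag{3}$$

### 2.2 Priors and Calibration

Until Section 4 we treat the identified parameters as known. The posterior is then simply the prior $\pi$ on the identification region. For $\tilde\tau\sim\pi$, the equal-tailed $1-\alpha$ credible interval is

$$C_j(\alpha)=\{x:\ \pi(\tilde\tau_j\le x)\ge\alpha/2,\ \ \pi(\tilde\tau_j\ge x)\ge\alpha/2\}.$$

If the true effects are $\tau$, the number of misses is

$$N(\alpha;\tau)=\#\{j:\tau_j\notin C_j(\alpha)\}.$$

We call $\pi$ **calibrated at level $\alpha$** if $N(\alpha;\tau)\le\alpha J$ for every $\tau\in K$. We call it **$c$-calibrated** if $N(\alpha;\tau)\le c\alpha J$ for every $\tau\in K$ and every $\alpha\in(0,1]$.

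Default priors can fail badly. If $m=1$ and $\delta$ has a continuous prior, then at $\delta=1$ every interval misses. Moreover, the concentration that ZDF found for the uniform prior occurs under every prior.

**Proposition 1.** *For every prior on the ellipsoid (2) and every $\alpha\in(0,1]$,*

$$\frac{\sum_j|C_j(\alpha)|^2}{\sum_j(2r\|\ell_j\|)^2}\le\frac{\lambda_{\max}(LL')}{\alpha\operatorname{tr}(LL')}.$$

*For the unit contrasts, if all eigenvalues of $B'B$ are at least $\sigma^2_{t|u}$, the right side is at most $2/(\alpha m)$.*

Proof: See Appendix.

With many strong confounders, then, no prior reproduces the sharp bounds. What remains to be decided is whether the shorter intervals can be correct for most effects.

## 3 Calibrated Priors

### 3.1 What a Single Prior Can Guarantee

A *profile* is a sequence $0=q_0\le q_1\le\dots\le q_J\le1$. A prior *attains* it if $N(q_i;\tau)<i$ for all $i=1,\dots,J$ and all $\tau\in K$. Define

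$$\Phi(q)=\sum_{i=1}^J\frac Ji\,(q_i-q_{i-1}).$$

**Theorem 1.**

*(a) If $\Phi(q)\le1$, then every nonempty compact $K\subset\mathbb R^J$ carries a prior that attains $q$.*

*(b) If $\Phi(q)>1$, then no prior attains $q$ on the ellipsoid (2) when $u_1,\dots,u_J$ are orthogonal.*

Proof: See Appendix.

The sum $\Phi$ appears in Hommel's (1983) inequality for dependent p-values, which we use for part (a). Part (b) shows that the factor model is already the hardest case among all compact identification regions.

**Corollary 1.1.** *Let $K$ be nonempty and compact, and let $H_J=\sum_{i\le J}1/i$.*

*(i) For each $\alpha\in(0,1]$, some prior has $N(\alpha;\tau)<\alpha J$ for all $\tau\in K$.*

*(ii) Some prior is $H_J$-calibrated. In the setting of Theorem 1(b) with $J\ge2$, no prior is $c$-calibrated for any $c<H_J$.*

Calibration at all levels matters when only selected effects are reported. Under the prior in (ii), take any nonempty set $\mathcal S$ of effects, however chosen, and report $C_j(\alpha|\mathcal S|/(JH_J))$ for $j\in\mathcal S$. At most $\alpha|\mathcal S|$ of these intervals miss. This is the adjustment of Benjamini and Yekutieli (2005), holding here with certainty throughout the region.

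### 3.2 A Fixed Number of Confounders

The factor $H_J$ is unbounded, which is a concern for long lists such as fine grids on dose-response curves. For fixed $m$ it can be replaced by a constant.

Let $\kappa_m$ be the largest number of unit vectors in $\mathbb R^{m-1}$ whose pairwise inner products are all less than $1/2$. This is the strict kissing number of $\mathbb R^{m-1}$. We have $\kappa_2=2$, $\kappa_3=5$ and $\kappa_4=12$, the last by the icosahedron and Schütte and van der Waerden (1953).

Define the **randomized worst-case prior** by drawing $j$ uniformly and setting $\delta=\pm u_j$ with a fair sign.

**Theorem 2.** *Consider the ellipsoid (2) with $m\ge2$.*

*(a) For every list of contrasts, the randomized worst-case prior is $\kappa_m$-calibrated.*

*(b) For every $c<\kappa_m$ there is a finite list of contrasts for which no prior is $c$-calibrated.*

Proof: See Appendix.

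Thus ZDF's advice becomes a coherent prior once the contrast is drawn at random, and no other choice of prior has a better worst-case constant.

The covering argument for (a) is a spherical form of Stone's (1977) lemma. Aldaz (2021) found that strict kissing numbers give the sharp constants for centered maximal operators. Part (b) must exclude every prior, including those unrelated to the $u_j$, and does so by nesting kissing configurations at many scales.

### 3.3 Interval Lengths

We next find how long the intervals have to be. Let $Q$ solve the concave program

$$\text{maximize }\sum_{j:\,\ell_j\ne0}\log(\ell_j'Q\ell_j)\quad\text{subject to } Q\succeq0,\ \operatorname{tr}Q=1, \tag{4}$$

and put $v_j=\ell_j'Q\ell_j$. The $v_j$ are unique by strict concavity of the logarithm. This program is a form of the semidefinite relaxation of Anari et al. (2017), and its optimality condition is of Kiefer–Wolfowitz (1960) type.

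**Theorem 3.** *Consider the ellipsoid (2), and let $\alpha\in(0,1]$.*

*(a) Every prior satisfies $\frac1J\sum_j|C_j(\alpha)|^2/(r^2v_j)\le4/\alpha$.*

*(b) If intervals $I_1,\dots,I_J$ miss at most $\alpha J$ effects at each $\tau\in K$, then $|I_j|>\frac25r\sqrt{v_j}$ for all but at most $\frac52\alpha J$ indices.*

*(c) If they miss at most $\eta\alpha J/2$ effects at each $\tau\in K$, then under every prior $C_j(\alpha)\subseteq I_j$ for all but at most $\eta J$ indices.*

*(d) Write $Q=\sum_a\nu_af_af_a'$ in an orthonormal eigenbasis, and let $\delta=\sum_a\pm\sqrt{\nu_a}f_a$ with independent fair signs. Under this prior, for every $\tau\in K$,*

$$\frac1J\sum_j\frac{(\tau_j-E\tilde\tau_j)^2}{\operatorname{Var}(\tilde\tau_j)}\le1 .$$

Proof: See Appendix.

By (a) and (b), the right scale for effect $j$ is $r\sqrt{v_j}$, up to factors depending on $\alpha$. For the unit contrasts, (3) gives

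$$\sum_jv_j\le\lambda_{\max}(\Gamma)\le\sigma_{t|u}^{-2}, \tag{5}$$

whatever the number of confounders. Part (c) says that the credible intervals mostly lie inside those of any procedure with a sufficiently smaller error rate. Part (d) gives a computable prior whose standard deviations are correct or conservative on average, for every value of $\gamma$.

### 3.4 Negative Controls and Sparsity

Negative controls intersect the ball of $\delta$ with an affine subspace. If they are compatible with the data and $\rho^2$ exceeds the lower bound $R^2_{\min}$ of ZDF, the intersection is a ball of lower dimension. The region again has the form (2), with a shifted center, $r=\sigma_{y|t}(\rho^2-R^2_{\min})^{1/2}$ and projected $\ell_j$. Theorems 2 and 3 apply with $m$ replaced by the dimension of that ball.

A bound on the number of nonzero effects is a closed constraint. Theorem 1(a) therefore applies whenever the constrained region is nonempty, and gives a prior supported on sparse solutions.

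## 4 Finite Samples and an Unknown Number of Confounders

Now let $C_j(\alpha)$ be computed from the posterior given a finite sample, and put

$$M_q=\max_{1\le i\le J}N(q_i;\tau)/i .$$

Two profiles with $\Phi(q)=\alpha$ are of main interest.

- If $q_1=\dots=q_{J-1}=0$ and $q_J=\alpha$, then $M_q$ is the fraction of $1-\alpha$ intervals that miss.
- If $q_i=\alpha i/(JH_J)$, then $M_q$ bounds the fraction of misses among the reported intervals $C_j(q_{|\mathcal S|})$, $j\in\mathcal S$, for every selection $\mathcal S$.

The following adapts Müller and Norets (2016) to many estimands and levels.

**Proposition 2.** *Let $\Theta$ be a compact metric space and $\tau:\Theta\to\mathbb R^J$ continuous. Suppose the data have a density $f_\theta(x)$ that is positive and continuous in $\theta$ for every $x$. For each profile $q$ there is a prior such that $E_\theta M_q\le\Phi(q)$ for all $\theta\in\Theta$.*

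Proof: See Appendix.

This says nothing about length. For model (1) with $g(t)=\beta't$ and $\tau=\beta$, we can control length and remove compactness.

Let $\mathcal M_\rho$ be this model with every $m\le k-1$ allowed. By (2) and (3), it consists exactly of the tuples $(\Omega,\check\beta,\sigma_{y|t},b)$ with $\Omega\succ0$ and

$$T\sim N(0,\Omega^{-1}),\quad Y\mid T\sim N(\check\beta'T,\sigma^2_{y|t}),\quad \beta=\check\beta-\sigma_{y|t}b,\quad bb'\preceq\rho^2\Gamma, \tag{6}$$

where $\Gamma=\lambda_{\max}(\Omega)I-\Omega$ and $m=\operatorname{rank}\Gamma$. Every $\Omega$ occurs, by taking $BB'=\Omega^{-1}-\lambda_{\max}(\Omega)^{-1}I$.

We observe $n$ independent pairs $(T,Y)$, with $n\times k$ treatment matrix $X$. Fix $\xi\ge1$ and suppose that

$$\varepsilon=(\sqrt k+\xi)/\sqrt n\le1/2 .$$

Define

$$\hat\Omega=n(X'X)^{-1},\qquad \hat\Gamma=(1+\varepsilon)^2\lambda_{\max}(\hat\Omega)I-(1-\varepsilon)^2\hat\Omega .$$

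In the regression of the outcomes on $X$, we use priors of the form

$$d\check\beta\times\frac{d\sigma_{y|t}}{\sigma_{y|t}}\times\pi(db),\qquad \pi\text{ supported on }\{b:bb'\preceq\rho^2\hat\Gamma\}. \tag{7}$$

Like a $g$-prior, this depends on the treatments but not on the outcomes. It involves no choice of $m$.

The benchmark for length, evaluated at the true parameter, is

$$w_j^2=v_j+\frac{\lambda}{\sqrt{kn}},$$

where $v_j$ comes from (4) for the unit contrasts and is zero if $\ell_j=0$.

**Theorem 4.**

*(a) For each profile $q$, the law $\pi$ in (7) can be chosen as a measurable function of $X$ so that the following holds at every parameter in $\mathcal M_\rho$. With probability at least $1-2e^{-\xi^2/2}$ over $X$, we have $E[M_q\mid X]\le\Phi(q)$ and, for all $\alpha\in(0,1]$,*

$$E\Big[\frac1k\sum_j\frac{|C_j(\alpha)|^2}{\sigma^2_{y|t}w_j^2}\ \Big|\ X\Big]\le\frac{100\,(1+\xi/\sqrt k)}{\alpha}.$$

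*(b) Let $0<\alpha\le1/6$. Let $I_1,\dots,I_k$ be any data-dependent intervals whose expected fraction of misses is at most $\alpha$ throughout $\mathcal M_\rho$. Then at every parameter with $m\le k-2$,*

$$\frac1k\sum_jP\Big(|I_j|\le\tfrac15\sqrt\alpha\,\rho\,\sigma_{y|t}w_j\Big)\le6\alpha .$$

Proof: See Appendix.

With the first profile above, the expected fraction of misses is at most $\alpha+2e^{-\xi^2/2}$, however weak or numerous the confounders are. By (5), the root mean square length is at most of order $\sigma_{y|t}/(\sigma_{t|u}\sqrt{\alpha k})$ for fixed $\xi$.

For fixed $\alpha$, $\xi$ and $\rho$, the two bounds have the same scale $w_j$ at each parameter value with $m\le k-2$. The term $v_j$ is the cost of partial identification. The term $\lambda/\sqrt{kn}$ is the cost of not knowing $m$, and the proof shows that one undetected confounder is enough to force it.

## 5 Worked Demonstration

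We enlarge the block design from ZDF's simulation and treat the identified parameters as known. There are $m=100$ equal blocks of treatments. Rows of $B$ are identical within blocks and orthogonal between them. For the unit contrasts, $u_j$ may then be taken to be the coordinate vector of the block containing $j$. Let $\alpha=0.05$.

**Uniform direction.** If $\delta$ is uniform on the sphere, the $0.975$ quantile of each coordinate is about $0.196$. A true $\delta$ with 25 coordinates equal to $0.2$ is therefore missed by a quarter of the 95% intervals.

**A calibrated prior.** Choose five blocks at random, set those coordinates of $\delta$ to $\pm1/\sqrt5$ with fair signs, and set the rest to zero. Each endpoint $\pm1/\sqrt5$ has marginal probability $0.025$, so the intervals have about 45% of the length of the sharp bounds. No point of the unit ball has five coordinates exceeding $1/\sqrt5$ in absolute value. At most 4% of the intervals miss, whatever $\gamma$ is.

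Here $v_j=\|\ell_j\|^2/100$, so this prior attains Theorem 3(a) with equality.

## 6 Conclusion

The influence of the prior on partially identified effects cannot be removed, but the number of errors it causes can be bounded. On any compact region this costs nothing at one level, and at most a harmonic factor across all levels. In the factor model, the required lengths obey a bound that does not grow with the number of confounders.

There are several limitations. An effect singled out in advance still needs its sharp bounds. A gain in length over those bounds is guaranteed only when $\operatorname{tr}(LL')/\lambda_{\max}(LL')$ exceeds $1/\alpha$. The priors in Theorems 2 and 3(d) are explicit, but those in Theorems 1 and 4 and Proposition 2 come from a fixed-point argument, and we do not give an efficient algorithm for them. Finally, the finite-sample priors depend on $n$, and Theorem 4 relies on the isotropic Gaussian noise in (1).

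## A Proofs

Spaces of probability measures carry the weak topology. We write $M_q(\pi,\tau)$ for $M_q$ when the intervals come from $\pi$ and the truth is $\tau$.

### A.1 Three Lemmas

**Lemma 1.** *Let $\pi$ be a law on $\mathbb R^J$ and $\alpha\in(0,1]$.*

*(i) $\pi(\tilde\tau_j\notin C_j(\alpha))\le\alpha$, strictly if $\pi$ has finite support.*

*(ii) $|C_j(\alpha)|^2\le(4/\alpha)E(\tilde\tau_j-x)^2$ for every $x$.*

*(iii) $M_q(\pi,\tau)$ is jointly lower semicontinuous, and $\int M_q(\pi,\tau)\,\pi(d\tau)\le\Phi(q)$. The inequality is strict if $\pi$ has finite support and $q_J>0$.*

*Proof.* We have $C_j(\alpha)=[a,b]$, where $a$ is the least $x$ with $\pi(\tilde\tau_j\le x)\ge\alpha/2$ and $b$ is the greatest $x$ with $\pi(\tilde\tau_j\ge x)\ge\alpha/2$. This interval contains every median.

For $x<a$ we have $\pi(\tilde\tau_j\le x)<\alpha/2$. Letting $x\uparrow a$ gives $\pi(\tilde\tau_j<a)\le\alpha/2$, strictly if the support is finite. The upper tail is the same, which proves (i).

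For (ii),

$$E(\tilde\tau_j-x)^2\ge\tfrac\alpha2\{(x-a)_+^2+(b-x)_+^2\}\ge\tfrac\alpha4(b-a)^2 .$$

For (iii), the portmanteau theorem shows that $\pi(\tilde\tau_j\le x)$ and $\pi(\tilde\tau_j\ge x)$ are upper semicontinuous in $(\pi,x)$. A miss is therefore an open condition, and $M_q$ is lower semicontinuous.

Put $c_l=1/l-1/(l+1)$ for $l<J$ and $c_J=1/J$. Since $\sum_{l\ge i}c_l=1/i$ and $N(q_l;\tau)$ is nondecreasing in $l$, we have $M_q\le\sum_lc_lN(q_l;\tau)$. By (i), the integral of this sum is at most $J\sum_lc_lq_l=\Phi(q)$, with the stated strictness. ∎

**Lemma 2.** *Let $\Theta$ be a nonempty compact metric space. For each $\theta$, let $F_\theta$ be a closed set of laws on $\Theta$. Suppose every finitely supported law lies in $F_\theta$ for some $\theta$ in its support. Then $\bigcap_\theta F_\theta\neq\emptyset$.*

*Proof.* The Knaster–Kuratowski–Mazurkiewicz theorem states that closed subsets of a simplex, indexed by its vertices, have a common point if each face is covered by the sets indexed by that face's vertices. Apply it to the simplex of laws on any finite subset of $\Theta$. This shows that the $F_\theta$ have the finite intersection property. The space of laws on $\Theta$ is compact, so the full intersection is nonempty. ∎

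**Lemma 3.**

*(i) The solution of (4) satisfies $\sum_{j:\ell_j\ne0}(\ell_j'\delta)^2/v_j\le J$ for all $\|\delta\|\le1$. Equivalently, $LL'\preceq J\operatorname{diag}(v_j)$.*

*(ii) Let $Q\succeq0$ be any matrix of trace one, $G\sim N(0,Q)$ and $\delta=G/\|G\|$. If $v=\ell'Q\ell>0$, then each of the events $\ell'\delta>\sqrt v/5$ and $\ell'\delta<-\sqrt v/5$ has probability at least $2/5$.*

*Proof.* (i) For a unit vector $\delta$, the derivative of the objective at the optimum in the direction $\delta\delta'-Q$ is $\sum_{j:\ell_j\neq0}\{(\ell_j'\delta)^2/v_j-1\}$. This must be nonpositive. The resulting inequality says that the matrix with rows $\ell_j'/\sqrt{v_j}$ has squared operator norm at most $J$, which is the second form.

(ii) Let $Z=\ell'G/\sqrt v$, and write $G=G_\perp+ZQ\ell/\sqrt v$. Then $Z$ is standard normal and independent of $G_\perp$, and $E\|G_\perp\|^2\le1$. Since $Q^2\preceq Q$, we have $\|G\|\le\|G_\perp\|+|Z|$.

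Hence $|\ell'\delta|\le\sqrt v/5$ implies $|Z|\le\|G_\perp\|/4$. That event has probability at most $\sqrt{2/\pi}/4<1/5$. Symmetry finishes the proof. ∎

### A.2 Proof of Proposition 1

By Lemma 1(ii) with $x=\check\tau_j$,

$$\sum_j|C_j(\alpha)|^2\le\frac{4r^2}\alpha E\|L\delta\|^2\le\frac{4r^2}\alpha\lambda_{\max}(LL').$$

The denominator in the proposition equals $4r^2\operatorname{tr}(LL')$.

By (3), each eigenvalue $\mu$ of $B'B$ gives an eigenvalue $\lambda\mu/(\mu+\sigma^2_{t|u})$ of $\Gamma$, and the other eigenvalues of $\Gamma$ vanish. Under the stated condition these $m$ values lie in $[\lambda/2,\lambda)$. ∎

### A.3 Proof of Theorem 1 and Corollary 1.1

**Part (a).** If $q_J=0$, every prior attains $q$. Otherwise let $F_\tau$ be the set of priors on $K$ with $M_q(\pi,\tau)<1$. Since the $N(q_i;\tau)$ are integers, this condition is equivalent to $M_q(\pi,\tau)\le1-1/J$. So $F_\tau$ is closed by Lemma 1(iii).

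For finitely supported $\pi$, the same lemma gives $\int M_q\,d\pi<\Phi(q)\le1$. Thus $\pi\in F_\tau$ for some $\tau$ in its support. Lemma 2 gives a prior in every $F_\tau$.

**Part (b).** Equal-tailed intervals commute with invertible affine maps of each coordinate. We may therefore take $K$ to be the unit ball of $\mathbb R^J$. Suppose $\pi$ attains $q$.

For each $i$ with $q_i>0$, write $C_j(q_i)=[a_{ij},b_{ij}]$ and set

$$d_{ij}=\max\{0,\min(-a_{ij},b_{ij})\}.$$

This is the distance from $0$ to the complement of the interval. Put $d_{ij}=0$ if $q_i=0$.

Fix $i$ with $q_i>0$ and a set $\mathcal S$ of $i$ indices. If $\sum_{j\in\mathcal S}d_{ij}^2<1$, some point of the ball lies outside all $i$ of these intervals, contrary to $N(q_i;\tau)<i$. So this sum is at least one. Averaging over $\mathcal S$ gives

$$\sum_{j=1}^Jd_{ij}^2\ge J/i .$$

Next, $\pi(|\tilde\tau_j|\ge d_{ij})\ge q_i$. This is trivial if $d_{ij}=0$. Otherwise the two tails are disjoint and each has mass at least $q_i/2$. The decreasing rearrangement of $\tilde\tau_j^2$ is therefore at least $d_{ij}^2$ on $(q_{i-1},q_i)$. Consequently

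$$1\ge\sum_jE\tilde\tau_j^2\ge\sum_i(q_i-q_{i-1})\sum_jd_{ij}^2\ge\Phi(q).\qquad∎$$

**Corollary 1.1.** For (i), let $i=\lceil\alpha J\rceil$. Take $q_l=0$ for $l<i$ and $q_l=\alpha$ for $l\ge i$. Then $\Phi(q)=\alpha J/i\le1$, and the resulting prior has $N(\alpha;\tau)\le i-1<\alpha J$.

For (ii), take $q_i=i/(JH_J)$, so that $\Phi(q)=1$. Given $\alpha$, let $i=\lceil H_J\alpha J\rceil$. If $i>J$, the bound is trivial. Otherwise $\alpha\le q_i$, and $N(\alpha;\tau)\le i-1<H_J\alpha J$.

Conversely, suppose a prior is $c$-calibrated with $c<H_J$. Choose $c'$ with $\max(c,1)<c'<H_J$. The prior then attains $q_i=i/(c'J)$, although $\Phi(q)=H_J/c'>1$. This contradicts Theorem 1(b). ∎

### A.4 Proof of Theorem 2

We regard priors as laws on the unit ball of $\mathbb R^m$ and take the effects to be $u_j'\delta$. Write $\kappa=\kappa_m$.

**Part (a).** The prior is symmetric, so every interval contains $0$, and nothing is missed at $\delta=0$.

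Fix $\delta\ne0$ and put $\theta=\delta/\|\delta\|$. Changing the sign of a $u_j$ changes neither the prior nor the misses, so assume $u_j'\theta\ge0$ for all $j$. If $j$ is missed, then $u_j'\theta>0$ and the half-space $\{x:u_j'x\ge u_j'\delta\}$ has prior mass less than $\alpha/2$. It follows that

$$G_j=\{i:u_j'u_i\ge u_j'\theta\}$$

has fewer than $\alpha J$ elements. It also contains $j$.

Cover the missed indices greedily. Among those not yet covered, choose $j$ with the smallest $u_j'\theta$, and mark $G_j$ as covered. It suffices to show that at most $\kappa$ indices are chosen.

Write $u_j=\theta\cos\varphi_j+z_j\sin\varphi_j$, with $\varphi_j\in[0,\pi/2)$ and $z_j$ a unit vector orthogonal to $\theta$. If $a$ is chosen before $b$, then $\varphi_b\le\varphi_a$ and $u_a'u_b<\cos\varphi_a$. The latter forces $\varphi_b>0$, and rearranges to

$$z_a'z_b<\frac{\cos\varphi_a(1-\cos\varphi_b)}{\sin\varphi_a\sin\varphi_b}=\frac{\tan(\varphi_b/2)}{\tan\varphi_a}\le\frac12 .$$

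So at most $\kappa$ indices are chosen.

**Part (b).** We may assume $1\le c<\kappa$. Put $\zeta=(\kappa/c-1)/(\kappa-1)>0$, and fix an integer $p>1/\zeta$.

*Construction.* We build a $\kappa$-ary tree of depth $p$. Each node is a unit vector $\theta$ with a radius $\epsilon(\theta)>0$. Let $D(\theta)$ be the closed ball about $\theta$ of radius $2\epsilon(\theta)$. The root $\theta_0$ is any unit vector, with $\epsilon(\theta_0)=1/4$.

Given a node $\theta$, choose unit vectors $z_1,\dots,z_\kappa$ orthogonal to $\theta$ with pairwise inner products below $1/2$. The children of $\theta$ are

$$\theta_a=\theta\cos\varphi+z_a\sin\varphi,\qquad a=1,\dots,\kappa .$$

Take $\varphi>0$ so small that $\|\theta_a-\theta\|<\epsilon(\theta)$ and $z_a'z_b<\cos\varphi/(1+\cos\varphi)$ for $a\ne b$. The second condition is equivalent to $\theta_a'\theta_b<\theta_a'\theta$. By continuity, we can give the children radii so small that:

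1. the balls $D(\theta_a)$ are disjoint and lie within distance $\epsilon(\theta)$ of $\theta$;
2. $u'x<u'\theta$ whenever $u\in D(\theta_a)$, $x\in D(\theta_b)$ and $a\neq b$.

Let $u_1,\dots,u_J$ be the $J=\kappa^p$ leaves.

*Location of the caps.* Let $u$ be a leaf equal to or descended from the child $\theta_a$ of $\theta$. Consider

$$A(u,\theta)=\{x:\|x\|\le1,\ u'x\ge u'\theta\}.$$

By property 1 the balls are nested along the tree, so $u\in D(\theta_a)$ and $\|u-\theta\|\le\epsilon(\theta)$. Every $x\in A(u,\theta)$ satisfies $\|x-u\|^2\le2-2u'\theta=\|u-\theta\|^2$. Together with property 2, this gives

$$A(u,\theta)\subseteq D(\theta)\setminus\bigcup_{b\ne a}D(\theta_b). \tag{8}$$

*Contradiction.* Suppose $\pi$ is $c$-calibrated. Its reflection through the origin is also $c$-calibrated. Since $D(\theta_0)$ and $-D(\theta_0)$ are disjoint, we may assume $\pi(D(\theta_0))\le1/2$. For a node at depth $i$, put

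$$y(\theta)=2\kappa^i\pi(D(\theta)),$$

so that $y(\theta_0)\le1$.

A node $\theta$ at depth $i<p$ has $\kappa^{-i}J$ leaves below it. At least one of them satisfies $2\pi(A(u,\theta))\ge\kappa^{-i}/c$. Otherwise, for some $\alpha<\kappa^{-i}/c$, all of their intervals would miss at $\delta=\theta$, giving more than $c\alpha J$ misses.

Applying (8) to that leaf yields

$$\frac1c\le y(\theta)-\frac{\kappa-1}{\kappa}\min_by(\theta_b).$$

If $y(\theta)\le1$, it follows that

$$\min_by(\theta_b)\le y(\theta)-\frac{\kappa/c-y(\theta)}{\kappa-1}\le y(\theta)-\zeta .$$

Starting at the root and always moving to a minimizing child, we reach a leaf with $y\le1-p\zeta<0$. This is impossible. ∎

### A.5 Proof of Theorem 3

(a) Lemma 1(ii) gives $|C_j(\alpha)|^2\le(4r^2/\alpha)E(\ell_j'\delta)^2$. Divide by $r^2v_j$, sum, and apply Lemma 3(i).

(b) Draw $\delta$ as in Lemma 3(ii), with $Q$ from (4). An interval of length at most $\frac25r\sqrt{v_j}$ is disjoint from one of the two open half-lines beyond $\check\tau_j\pm\frac15r\sqrt{v_j}$. It therefore misses with probability at least $2/5$. The expected number of misses is at most $\alpha J$, so there are at most $\frac52\alpha J$ such intervals.

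(c) If $x\in C_j(\alpha)\setminus I_j$, then $I_j$ is disjoint from $(-\infty,x]$ or from $[x,\infty)$. So it misses $\tilde\tau_j$ with probability at least $\alpha/2$. The expected number of misses is at most $\eta\alpha J/2$, so there are at most $\eta J$ such indices.

(d) The vector $\delta$ has norm one, mean zero and covariance $Q$. Hence $E\tilde\tau_j=\check\tau_j$ and $\operatorname{Var}(\tilde\tau_j)=r^2v_j$. The claim is then Lemma 3(i). ∎

### A.6 Proof of Proposition 2

For fixed $x$, the function $\theta\mapsto f_\theta(x)$ is continuous and bounded away from zero. The posterior law of $\tau$ is therefore weakly continuous in the prior. By Lemma 1(iii) and Fatou's lemma, the set $F_\theta=\{\pi:E_\theta M_q\le\Phi(q)\}$ is closed.

If $\theta\sim\pi$, then conditionally on the data $\tau(\theta)$ follows the posterior. Lemma 1(iii) then gives $\int E_\theta M_q\,\pi(d\theta)\le\Phi(q)$. So a finitely supported $\pi$ lies in $F_\theta$ for some $\theta$ in its support, and Lemma 2 applies. ∎

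### A.7 Proof of Theorem 4(a)

**Choice of prior.** Fix $X$ of full rank. Let $S=X'X$, let $\hat\beta$ be the least squares estimate, and let RSS be the residual sum of squares. Let $P_b$ be the law of $(Z+b)/\sqrt W$, where $Z\sim N(0,S^{-1})$ and $W\sim\chi^2_{n-k}$ are independent. Consider the pivot

$$V=(\hat\beta-\beta)/\sqrt{\mathrm{RSS}} .$$

Given $X$, its sampling law is $P_b$, whatever $\check\beta$ and $\sigma_{y|t}$ are.

Under (7), the likelihood does not involve $b$. The standard posterior of $\big((\hat\beta-\check\beta)/\sigma_{y|t},\ \mathrm{RSS}/\sigma^2_{y|t}\big)$ is the law of $(Z,W)$. So the posterior law of $V$ is $P_\pi=\int P_b\,\pi(db)$, whatever the outcomes are. It follows that

$$E[M_q\mid X]=\mathcal R(\pi,b):=\int M_q(P_\pi,x)\,P_b(dx).$$

By Lemma 1(iii) and Fatou's lemma, $\mathcal R(\cdot,b)$ is lower semicontinuous and $\int\mathcal R(\pi,b)\,\pi(db)\le\Phi(q)$. Lemma 2 gives a $\pi$ such that

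$$\mathcal R(\pi,b)\le\Phi(q)\quad\text{whenever } bb'\preceq\rho^2\hat\Gamma. \tag{9}$$

For measurability, write $b=\rho\hat\Gamma^{1/2}\delta$ and $Z=S^{-1/2}Z_0$ with $Z_0$ standard normal, and regard $\pi$ as a law on the unit ball of $\mathbb R^k$. For each $\delta$, the same argument shows that $\mathcal R$ is jointly lower semicontinuous in $(S,\pi)$. The pairs $(S,\pi)$ satisfying (9) thus form a closed set, with nonempty sections in a compact metric space. The Kuratowski–Ryll-Nardzewski selection theorem gives a Borel choice of $\pi$.

**Coverage.** With probability at least $1-2e^{-\xi^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+\xi$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). Applied to $X\Omega^{1/2}$, this gives

$$(1+\varepsilon)^{-2}\Omega\preceq\hat\Omega\preceq(1-\varepsilon)^{-2}\Omega .$$

We work on this event. With $a=(1+\varepsilon)^2/(1-\varepsilon)^2$, it implies

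$$\Gamma\preceq\hat\Gamma\preceq a\lambda I-a^{-1}\Omega=a^{-1}\Gamma+(a-a^{-1})\lambda I\preceq\Gamma+18\varepsilon\lambda I. \tag{10}$$

The last step uses $a-a^{-1}=8\varepsilon(1+\varepsilon^2)/(1-\varepsilon^2)^2$ and $\varepsilon\le1/2$. By the first inequality in (10), the bound (9) applies to the true $b$.

**Length.** Put $\omega=1+\xi/\sqrt k$, so that $\varepsilon=\omega k/\sqrt{kn}$. By (10) and Lemma 3(i),

$$\hat\Gamma\preceq18\,\omega k\operatorname{diag}(w_j^2).$$

Hence $k^{-1}\sum_jb_j^2/w_j^2\le18\omega$ on the support of $\pi$. Since $n\ge4k$, we also have $(S^{-1})_{jj}\le4\lambda/n\le2w_j^2$.

Lemma 1(ii), applied to the posterior with $x=\hat\beta_j$, gives

$$|C_j(\alpha)|^2\le\frac4\alpha\,\frac{\mathrm{RSS}}{n-k-2}\,\big\{(S^{-1})_{jj}+E_\pi b_j^2\big\}.$$

Finally, $E[\mathrm{RSS}\mid X]=(n-k)\sigma^2_{y|t}$, and $n\ge4(\sqrt k+1)^2$ implies $n-k\ge15$. The expectation in the theorem is therefore at most

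$$\frac4\alpha\cdot\frac{15}{13}\,(2+18\omega)\le\frac{100\,\omega}\alpha.\qquad∎$$

### A.8 Proof of Theorem 4(b)

Let $P$ be the law of the sample at the given parameter, and recall that $r=\rho\sigma_{y|t}$. Every alternative below keeps $\check\beta$ and $\sigma_{y|t}$ fixed.

**Step 1: the existing confounders.** For $v_j>0$, let

$$A_j=\{|I_j|\le\tfrac25r\sqrt{v_j}\},$$

and let $A_j=\emptyset$ otherwise. If $m=0$, all $A_j$ are empty. If $m\ge1$, draw $b=\rho L\delta$ with $\delta$ as in the proof of Theorem 3(b). The law of the sample is still $P$, so the sample is independent of $\delta$. On $A_j$, the interval misses with conditional probability at least $2/5$. In either case,

$$\frac1k\sum_jP(A_j)\le\frac52\alpha. \tag{11}$$

**Step 2: one additional confounder.** Put $\vartheta=\alpha\sqrt{k/n}\le1/6$ and $h=\vartheta/(1+\vartheta)$. For a unit vector $z\in\mathbb R^k$, let

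$$\Omega_z=\Omega-h\,\Omega^{1/2}zz'\Omega^{1/2}\succ0 .$$

The top eigenspace of $\Omega$ has dimension $k-m\ge2$, so it contains a nonzero vector orthogonal to $\Omega^{1/2}z$. Hence $\lambda_{\max}(\Omega_z)=\lambda$, and the matrix $\Gamma$ in (6) becomes $\Gamma+h\Omega^{1/2}zz'\Omega^{1/2}$.

Both choices $b=\pm\rho\sqrt h\,\Omega^{1/2}z$ therefore give parameters in $\mathcal M_\rho$. They have the same sample law, which we call $P_z$.

Let $z$ be uniform on the sphere, and define

$$G_j=\Big\{z:|(\Omega^{1/2}z)_j|>\tfrac15\sqrt{\Omega_{jj}/k}\Big\},\qquad A_j'=\Big\{|I_j|\le\tfrac25r\sqrt{h\Omega_{jj}/k}\Big\}.$$

Lemma 3(ii) with $Q=I/k$ gives $\Pr(G_j)\ge4/5$. If $z\in G_j$ and $A'_j$ occurs, then $I_j$ misses at least one of the two values of $\beta_j$. Validity under both signs gives

$$\frac1k\sum_jE_z\big[1_{G_j}P_z(A_j')\big]\le2\alpha. \tag{12}$$

**Step 3: the additional confounder cannot be detected.** We use the second-moment method for spiked covariances, as in Berthet and Rigollet (2013). Under $P_z$, we have $\Omega^{1/2}T\sim N(0,I+\vartheta zz')$, and the law of $Y$ given $T$ is unchanged. With $\Lambda_z=dP_z/dP$, a Gaussian integral gives

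$$E_P[\Lambda_z\Lambda_{\tilde z}]=\{1-\vartheta^2(z'\tilde z)^2\}^{-n/2}.$$

This lies between $1$ and $\exp\{\frac23\alpha^2k(z'\tilde z)^2\}$. For independent uniform $z$ and $\tilde z$, the even moments of $\sqrt k\,z'\tilde z$ are at most those of a standard normal. Thus

$$E_{z,\tilde z}E_P[\Lambda_z\Lambda_{\tilde z}]\le(1-\tfrac43\alpha^2)^{-1/2}\le1+\alpha^2 .$$

The random variable $\Delta_j=E_z[1_{G_j}(\Lambda_z-1)]$ has mean zero under $P$. Since $E_P[\Lambda_z\Lambda_{\tilde z}]-1$ is nonnegative,

$$E_P\Delta_j^2=E_{z,\tilde z}\big[1_{G_j}(z)1_{G_j}(\tilde z)\,(E_P[\Lambda_z\Lambda_{\tilde z}]-1)\big]\le\alpha^2 .$$

So $|E_P[1_{A'_j}\Delta_j]|\le\frac12E_P|\Delta_j|\le\alpha/2$, which gives

$$\tfrac45P(A_j')\le E_z\big[1_{G_j}P_z(A_j')\big]+\alpha/2 .$$

Combining this with (12),

$$\frac1k\sum_jP(A_j')\le\frac{25}8\alpha. \tag{13}$$

**Step 4: combining the scales.** By (3) and Lemma 3(i), $\lambda=\Gamma_{jj}+\Omega_{jj}\le kv_j+\Omega_{jj}$. Since $k\le n$,

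$$w_j^2\le2v_j+\frac{\Omega_{jj}}{\sqrt{kn}}\le3\max\Big\{v_j,\frac{\Omega_{jj}}{\sqrt{kn}}\Big\}.$$

Also $h/k\ge\frac67\alpha/\sqrt{kn}$. The larger of the thresholds defining $A_j$ and $A_j'$ is therefore at least

$$\tfrac25\sqrt{2\alpha/7}\;rw_j\ \ge\ \tfrac15\sqrt\alpha\;rw_j .$$

The event in the theorem is thus contained in $A_j\cup A_j'$. By (11) and (13), its average probability is at most $(\frac52+\frac{25}8)\alpha<6\alpha$. ∎
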